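\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Out}{\operatorname{out}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Generating maximal signatures of 2-CNFs\\ and answers to pattern trees of bounded treewidth\\ and semi-bounded interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature of a CNF formula is the vector of values that its clauses take under a truth assignment. The maximal signatures correspond to the maximal satisfiable subformulas. We prove that the maximal signatures of every 2-CNF can be generated in incremental polynomial time. This answers a question posed at WEPA 2022 and settles the last of Schaefer's tractable classes of formulas for which the problem was open.

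We also return to the database problem from which signatures arose. We prove that the answers to a well-designed pattern tree can be generated in incremental polynomial time, provided that its global treewidth and the number of variables shared by any two nodes are bounded by constants. This case was left open by Kr\"oll, Pichler and Skritek in 2016. Both algorithms may use exponential space, and we do not obtain polynomial delay.
\end{abstract}

\section{Introduction}

When a set of requirements cannot be met in full, one wants to know which parts of it can be met together. In logic these parts are the maximal satisfiable subformulas, whose complements are the minimal ways of repairing an inconsistency. In databases, partial matches are expressed by the optional branches of \emph{well-designed pattern trees}~\cite{LPPS}. In both settings there may be exponentially many solutions, and we ask whether they can be generated at a cost polynomial in their number.

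\paragraph{Previous work}
A generation algorithm runs in \emph{total polynomial time} if its running time is polynomial in the combined size of input and output. It runs in \emph{incremental polynomial time} if, for every $k$, it prints $k$ distinct solutions, or prints all of them and stops, in time polynomial in $k$ and the input size. It has \emph{polynomial delay} if the wait for each output, and for termination, is polynomial in the input size alone.

Let $\Phi=C_1\wedge\dots\wedge C_m$ be a CNF in $n$ variables. The \emph{signature} of an assignment $\mathbf a$ is the vector $(C_1(\mathbf a),\dots,C_m(\mathbf a))$. A signature is \emph{maximal} if no other signature dominates it coordinatewise. For example, $x_1\wedge(\bar x_1\vee x_2)\wedge\bar x_2\wedge\bar x_1$ has the signatures $0111$, $1010$, $1100$ and $0101$, of which the first three are maximal.

Signatures were introduced by Kr\"oll \cite[Problem 4.7]{Dag} as a test case for a question on pattern trees. The classification of Kr\"oll, Pichler and Skritek~\cite{KPS} had left open the complexity of generating the answers to trees of bounded global treewidth and semi-bounded interface, and generating the signatures of a CNF with bounded clause length reduces to that problem. B\'erczi, Boros, \v Cepek, Elbassioni, Ku\v cera and Makino~\cite{BBCEKM} solved the test case in incremental polynomial time. Their result does not decide the question on pattern trees.

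The same paper observes that a total polynomial algorithm for \emph{maximal} signatures would decide satisfiability. This rules out 3-CNFs unless $\mathrm P=\mathrm{NP}$, but says nothing about Schaefer's tractable classes~\cite{Sch}: 2-CNFs, Horn and dual Horn CNFs, and systems of XOR clauses. The 2-CNF and Horn cases were posed as open problems at WEPA 2022; see~\cite{CDOV}. Creignou, Defrain, Olive and Vilmin~\cite{CDOV} obtained incremental polynomial time for XOR clauses. They obtained polynomial delay for XOR clauses of length two, extending an algorithm for maximal bipartite subgraphs~\cite{CGMUV}. Defrain, Jazeron and Makino~\cite{DJM} recently showed that the Horn case, and with it the dual Horn case, is intractable. Kullmann and Clewer~\cite{KC} study the dual problem of listing minimal unsatisfiable subformulas of 2-CNFs. To our knowledge, no total polynomial algorithm was known for either of the following problems.

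\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textsc{Generation of maximal signatures of a 2-CNF}\\[2pt]
\textbf{Input:} A CNF $\Phi$ with at most two literals per clause.\\
\textbf{Output:} The maximal signatures of $\Phi$.
\end{minipage}}

\medskip
\fbox{\begin{minipage}{0.9\textwidth}
\textsc{Generation of answers} (for fixed $\omega$ and $c$)\\[2pt]
\textbf{Input:} A database, and a well-designed pattern tree of global treewidth at most $\omega$ in which any two nodes share at most $c$ variables.\\
\textbf{Output:} The answers to the tree over the database.
\end{minipage}}
\end{center}

\paragraph{Our results}
We solve both problems in incremental polynomial time. Let $O^*(\cdot)$ hide a factor polynomial in the input size. Our main result, Theorem~\ref{thm:main}, produces $k$ maximal signatures of any 2-CNF in time $O^*(k^3)$. Theorem~\ref{thm:trees} produces $k$ answers to a pattern tree in time $O^*(k^2)$, for fixed $\omega$ and $c$. Both algorithms are deterministic, and their memory grows with $k$.

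The 2-CNF algorithm moves between solutions by changing an assignment and then adding clauses greedily. This scheme is classical~\cite{LLR,CKS}. We measure progress by a growing part of a target solution, as in proximity search~\cite{CGMUV}. The difficulty is that progress may require flipping all literals on an unknown directed path while leaving a second path untouched. Finding two disjoint directed paths is NP-complete~\cite{FHW}. We show that the solutions met while flipping one literal at a time supply the states of a dynamic program for the instances we need. The cost of this hard step is therefore polynomial in the number of solutions already found.

For pattern trees we use the sparse M\"obius inversion of Kaski, Koivisto and Nederlof~\cite{KKN}. Our contribution there is a probability distribution on maximal matches whose marginals can be computed in polynomial time.

\paragraph{Organization}
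Section~\ref{sec:basic} collects basic facts on 2-CNFs. Section~\ref{sec:path} shows how to flip a path, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:trees} treats pattern trees and can be read independently. Section~\ref{sec:conc} lists open questions.

\section{Satisfiable sub-CNFs}
\label{sec:basic}

In Sections~\ref{sec:basic}--\ref{sec:main}, $\Phi$ is a 2-CNF. Empty, tautological and repeated clauses contribute only constant or repeated coordinates to signatures, so we discard them. We regard $\Phi$ as a set of clauses $(u\vee v)$, where the literals $u$ and $v$ may coincide. We write $H+C$ and $H-C$ for adding and removing a clause. Paths are directed and simple, may consist of one vertex, and are identified with their vertex sets when convenient.

An \emph{MSS} of $\Psi\subseteq\Phi$ is an inclusionwise maximal satisfiable subset of $\Psi$. The maximal signatures are the characteristic vectors of the MSSs of $\Phi$. For satisfiable $H\subseteq\Psi$, let $\ext_\Psi(H)$ be the MSS of $\Psi$ obtained from $H$ by adding clauses greedily in a fixed order. It can be computed in polynomial time. Maximality gives two facts.
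\begin{itemize}
\item[(F1)] If $N$ is an MSS of $\Psi$, then every clause of $\Psi$ satisfied by some model of $N$ belongs to $N$.
\item[(F2)] If $N$ is an MSS of $\Psi$, then $\ext_\Phi(N)\cap\Psi=N$. Hence distinct MSSs of $\Psi$ extend to distinct MSSs of $\Phi$.
\end{itemize}

A \emph{list} will always be a collection of distinct MSSs of a single sub-CNF of $\Phi$, stored in a trie. We say that a procedure has \emph{cost} $O^*(k^e)$ if, for every $k\ge1$, within time $O^*(k^e)$ it either stops or builds a list with more than $k$ entries. By (F2), such a list yields more than $k$ maximal signatures of $\Phi$.

The \emph{implication digraph} of $H\subseteq\Phi$ has the literals as vertices, and arcs $\bar u\to v$ and $\bar v\to u$ for each clause $(u\vee v)\in H$. Reversing a path and complementing its literals gives its \emph{mirror}, a path that uses the same clauses. A satisfiable $H$ \emph{forces} a literal $y$ if $y$ is true in all its models. It is standard that this happens exactly when the implication digraph has a path from $\bar y$ to $y$; see~\cite{APT}.

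Now let $M$ be an MSS of $\Phi$ with a model $\mathbf a$, and let $V$ be the set of the $n$ literals that are false under $\mathbf a$. We identify each assignment with the set $X\subseteq V$ of those literals that it makes true. Every clause of $M$ has one of two forms, with $u,v\in V$.
\begin{itemize}
\item The clause $(\bar u\vee v)$ is called the \emph{arc} $(u,v)$. The set $X$ violates it if $u\in X$ and $v\notin X$.
\item The clause $(\bar u\vee\bar v)$ is called the \emph{conflict} $\{u,v\}$. The set $X$ violates it if $u,v\in X$.
\end{itemize}
Let $D$ be the digraph on $V$ formed by the arcs of $M$. This is the subgraph of the implication digraph of $M$ induced by $V$. We write $\Out(X)$ and $\In(X)$ for the sets of arcs of $D$ leaving and entering $X$.

By (F1), a clause $C\in\Phi\setminus M$ has the form $(s\vee t)$ with $s,t\in V$. For $N\subseteq M+C$, let $R_N(t)$ be the set of vertices reachable from $t$ along arcs that belong to $N$.
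\begin{itemize}
\item[(F3)] If $X$ is a model of $N$ and $t\in X$, then $R_N(t)\subseteq X$, and $R_N(t)$ is also a model of $N$.
\end{itemize}
Indeed, no arc of $N$ leaves $X$, which gives the inclusion. The set $R_N(t)$ satisfies $C$ and all arcs of $N$, and it contains no conflict of $N$ because $X$ contains none.

\section{Flipping a path}
\label{sec:path}

Fix $M$, $\mathbf a$ and $C=(s\vee t)$ as above, and a conflict $\{p,q\}$ of $M$. A path $\alpha=(v_0,\dots,v_r)$ in $D$ from $v_0=t$ to $v_r=p$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $D$ has a path $\beta$ from $s$ to $t$ that meets $\alpha$ only in $t$, and
\item[(A2)] $D$ has a path $\gamma$ from $s$ to $q$ that is disjoint from $\alpha$.
\end{itemize}
Put $\alpha_j=\{v_0,\dots,v_j\}$. Without knowing $\alpha$, we want to make its vertices true while keeping the conflict $\{p,q\}$ and all clauses that do not involve $\alpha$. If we flip the vertices one by one and extend greedily after each flip, then $q$ may become true along the way. We prevent this by first deleting a suitable subset of $\Out(\alpha)$.

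\subsection{Single flips}

Let $C\in\Psi\subseteq M+C$, and let $\Psi[X]$ denote the set of clauses of $\Psi$ satisfied by $X$. The procedure $\textsc{Grow}(\Psi)$ starts a list with $\ext_\Psi(\Psi[\{t\}])$. For every entry $N$ and every $v\in V$ it appends
\[
\ext_\Psi\bigl(\Psi[R_N(t)\cup\{v\}]\bigr),
\]
unless this set is already present. Its cost is $O^*(k)$.

\begin{lemma}\label{lem:grow}
Let $\alpha$ be admissible, and suppose that $\Psi$ contains the arcs of $\alpha$ and of $\beta$. Then the list of $\textsc{Grow}(\Psi)$ has entries $N_0,\dots,N_r$ for which the sets $R_j=R_{N_j}(t)$ satisfy the following, where $R_{-1}=\emptyset$.
\begin{itemize}
\item[(a)] $\alpha_j\cup R_{j-1}\subseteq R_j$.
\item[(b)] Every clause of $\Psi\setminus N_j$ is an arc leaving $\alpha_j$ or a conflict meeting $\alpha_j$.
\item[(c)] $R_j$ is a model of $N_j$.
\end{itemize}
\end{lemma}

\begin{proof}
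Put $X_j=R_{j-1}\cup\{v_j\}$ and $N_j=\ext_\Psi(\Psi[X_j])$. Each $N_j$ is on the list. We argue by induction on $j$.

The set $X_j$ contains $\alpha_j$. Each of its vertices is reachable from $t$ by arcs of $\Psi$ inside $X_j$, and those arcs belong to $\Psi[X_j]$. This gives (a).

A clause of $\Psi\setminus N_j$ is violated by $X_j$. Since $t\in X_j$, it is an arc leaving $X_j$ or a conflict inside $X_j$. If it does not contain $\bar v_j$, then $j\geq1$ and $R_{j-1}$ violates it too. By (c) and (b) for $j-1$, it then contains the complement of a vertex of $\alpha_{j-1}$. In either case it contains the complement of a vertex of $\alpha_j$. As $\alpha_j\subseteq X_j$, this gives (b).

No arc of $\beta$ has its tail on $\alpha$. By (b), $N_j$ therefore contains $C$ and the arcs of $\beta$, so it forces $t$. Now (c) follows from (F3).
\end{proof}

\subsection{Disjoint paths}

For a path $\alpha=(v_0,\dots,v_r)$ from $t$ to $p$ that avoids $q$, define
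\begin{align*}
W_j(\alpha)&=\{u: \text{$D-\alpha_j$ has a path from $u$ to $p$}\},\\
B(\alpha)&=\{u: \text{$D-\alpha$ has a path from $u$ to $q$}\}.
\end{align*}
All arcs of $\In(B(\alpha))$ leave $\alpha$, and their deletion makes $q$ unreachable from $t$. We show how to generate the sets $B(\alpha)$ when a family $\cA$ of candidates for the sets $W_j(\alpha)$ is given.

For $v\in W\subseteq V$, let $W|v$ be the set of vertices that have a path to $p$ inside $W\setminus\{v\}$. In particular $W|p=\emptyset$. A \emph{state} is a triple $(W,v,d)$ with $W\in\cA\cup\{\emptyset\}$ and $v,d\in V$. There is also an initial state $(V,*,q)$. There is a \emph{step} from a state $(W,v,d)$ to a state $(W',v',d')$ if
\begin{itemize}
\item[(i)] $v'\in W\setminus\{q\}$ and $W'=W|v'$;
\item[(ii)] $(v,v')$ is an arc of $D$, or $v=*$ and $v'=t$;
\item[(iii)] $D$ has a path from $d'$ to $d$ whose vertices other than $d$ lie in $(W\setminus W')\setminus\{v'\}$.
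\end{itemize}
We call $W\setminus W'$ the \emph{layer} of the step and $v'$ its \emph{tip}. A \emph{route} is a sequence of steps from the initial state to $(\emptyset,p,s)$. The sequence of its tips is called a \emph{routed path}. The coordinate $v$ traces $\alpha$ forwards, while the coordinate $d$ traces $\gamma$ backwards.

\begin{lemma}\label{lem:route}
Let $\cA$ be a nonempty family of subsets of $V$.
\begin{itemize}
\item[(a)] Every routed path is a path from $t$ to $p$ satisfying {\rm(A2)}.
\item[(b)] If $\alpha$ is admissible and $W_j(\alpha)\in\cA$ for $0\le j<r$, then $\alpha$ is routed.
\item[(c)] The distinct sets $B(\alpha)$, over all routed $\alpha$, can be generated with delay $O^*(|\cA|)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Along a route, $W$ decreases from $V$ to $\emptyset$. The layers therefore partition $V$, and each contains exactly one tip, its own. By (ii), the tips form a path from $t$ to $p$. The paths in (iii), taken in reverse order of the steps, form a walk from $s$ to $q$. By (i) and (iii), this walk contains no tip.

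(b) Write $W_j=W_j(\alpha)$ and $W_{-1}=V$. Then $v_j\in W_{j-1}\setminus\{q\}$, $W_j=W_{j-1}|v_j$ and $W_r=\emptyset$. A vertex outside $\alpha_j$ with an arc into $W_j$ belongs to $W_j$. Since $\gamma$ avoids $\alpha$, its vertices in $W_j$ form an initial segment of $\gamma$.

Let $d_j$ be the first vertex of $\gamma$ outside $W_j$, or $q$ if there is none. Then $d_{-1}=q$ and $d_r=s$, and $d_j$ comes no later than $d_{j-1}$ on $\gamma$. The vertices of $\gamma$ from $d_j$ up to, but excluding, $d_{j-1}$ lie in $W_{j-1}\setminus W_j$ and differ from $v_j$. Hence the states $(W_j,v_j,d_j)$ form a route.

(c) Call a routed path $\alpha$ a \emph{witness} for a pair $(B,E)$ of vertex sets if $\alpha\cap B=\emptyset$ and $E\subseteq\alpha$. To test whether a witness exists, delete every step whose tip is in $B$, and every step whose layer contains a vertex of $E$ other than the tip. Then check whether a route remains. This is correct because the layers of a route partition $V$. There are $O(|\cA|n^2)$ states, each with at most $n^2$ outgoing steps, so the test takes time $O^*(|\cA|)$.

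We now branch on boundary vertices, as is usual in listing cuts~\cite{PS}. Start from $(\{q\},\emptyset)$ and explore, depth first, only pairs that have a witness. At $(B,E)$, take the first vertex $u\notin B\cup E$ that has an arc into $B$, and branch into $(B\cup\{u\},E)$ and $(B,E\cup\{u\})$. If there is no such vertex, output $B$.

Every vertex of $B$ has a path to $q$ inside $B$. Thus a witness $\alpha$ satisfies $B\subseteq B(\alpha)$ and $E\cap B(\alpha)=\emptyset$. At a leaf, all arcs entering $B$ have their tails in $E$, so $B=B(\alpha)$. At an inner node, each witness is a witness for exactly one child. Hence every required set is output, and there are no dead ends. The outputs of two different leaves disagree on the vertex at which their branches separate. The depth is at most $n$, which gives the delay.
\end{proof}

The next lemma charges each set $B(\alpha)$ to an MSS. Let $\Gamma\subseteq M+C$ consist of $C$, all arcs of $D$, and the single conflict $\{p,q\}$.

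\begin{lemma}\label{lem:charge}
Suppose that $p$ is reachable from $s$ in $D$. If $\alpha$ is a path from $t$ to $p$ satisfying {\rm(A2)}, then $\Gamma\setminus\In(B(\alpha))$ is an MSS of $\Gamma$. Different sets $B(\alpha)$ give different MSSs.
\end{lemma}

\begin{proof}
Put $B=B(\alpha)$ and $F=\In(B)$. The set $V\setminus B$ is a model of $\Gamma\setminus F$.

In $D-F$, the vertex $s$ reaches $q$ along $\gamma$. It also reaches $p$: follow any path from $s$ to $p$ until it first meets $\alpha$, and continue along $\alpha$. This uses no arc of $\Out(\alpha)\supseteq F$. So no model $X$ of $\Gamma\setminus F$ contains $s$. It follows in turn that $t\in X$, $\alpha\subseteq X$, $q\notin X$ and $B\cap X=\emptyset$. Thus $X$ violates every arc of $F$, which proves maximality.

Finally, $F$ determines $B$ as the set of vertices that reach $q$ in $D-F$.
\end{proof}

\subsection{Combining the two procedures}

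The procedure \textsc{FlipPath} outputs nothing if $p$ is not reachable from $s$ in $D$, since no admissible path exists in that case. Otherwise it does the following.
\begin{enumerate}
\item Run $\textsc{Grow}(\Gamma)$. For each entry $N$ of its list, put $\Out(R_N(t))$ into a family $\cF$. Also put into $\cA$ the set of vertices that reach $p$ along arcs of $N$.
\item Generate the sets $B(\alpha)$ by Lemma~\ref{lem:route}(c). For each, put $\In(B(\alpha))$ into $\cF$ and record $\Gamma\setminus\In(B(\alpha))$ in a separate list.
\item For each $F\in\cF$, output the list of $\textsc{Grow}((M\setminus F)+C)$.
\end{enumerate}

\begin{theorem}\label{thm:flip}
\textsc{FlipPath} has cost $O^*(k^2)$ and outputs satisfiable subsets of $M+C$. For every admissible path $\alpha$, some output contains $C$, the conflict $\{p,q\}$, and every clause of $M$ that is neither an arc leaving $\alpha$ nor a conflict meeting $\alpha$.
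\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:route}(a) and~\ref{lem:charge}, Step 2 records distinct MSSs of $\Gamma$. While all lists have at most $k$ entries, we have $|\cA|\le k$ and $|\cF|\le 2k$. The three steps then take time $O^*(k)$, $O^*(k^2)$ and $O^*(k^2)$.

Let $\alpha$ be admissible. We claim that some $F\in\cF$ is contained in $\Out(\alpha)$ and makes $q$ unreachable from $t$ in $D-F$. Apply Lemma~\ref{lem:grow} to $\Gamma$, obtaining $N_j$ and $R_j$.

\emph{Case 1: $p\in R_j$ for some $j<r$.} Then $\alpha\subseteq R_{r-1}$. The conflict $\{p,q\}$ does not meet $\alpha_{r-1}$, so it belongs to $N_{r-1}$, and hence $q\notin R_{r-1}$. The arcs of $F=\Out(R_{r-1})$ are not in $N_{r-1}$, so their tails lie on $\alpha$. Their heads lie outside $R_{r-1}\supseteq\alpha$. Thus $F$ is as claimed, and it was found in Step 1.

\emph{Case 2: $p\notin R_j$ for all $j<r$.} Fix $j<r$. Since $\alpha_j\subseteq R_j$, every path to $p$ along arcs of $N_j$ avoids $\alpha_j$. Conversely, $N_j$ contains all arcs of $D-\alpha_j$. So the set that $N_j$ contributes to $\cA$ is exactly $W_j(\alpha)$. By Lemma~\ref{lem:route}(b), $\alpha$ is routed, and Step 2 finds $F=\In(B(\alpha))$. This proves the claim.

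For this $F$, the formula $\Psi=(M\setminus F)+C$ contains the arcs of $\alpha$ and $\beta$. Apply Lemma~\ref{lem:grow} to $\Psi$, and let $N$ be the entry it gives for $j=r$. Every clause of $M+C$ missing from $N$ is an arc leaving $\alpha$ or a conflict meeting $\alpha$. The model $R_N(t)$ of $N$ avoids $q$ by the choice of $F$. By (F1), $N$ also contains the conflict $\{p,q\}$.
\end{proof}

\section{Generating maximal signatures}
\label{sec:main}

The algorithm maintains a list $\cL$ of MSSs of $\Phi$, starting with $\ext_\Phi(\emptyset)$. For each entry $M$ it computes one model $\mathbf a_M$ and appends the following sets, unless they are already present.
\begin{itemize}
\item[(N1)] For each variable, the set $\ext_\Phi(H)$, where $H$ consists of the clauses satisfied after flipping that variable in $\mathbf a_M$.
\item[(N2)] For each $(s\vee t)\in\Phi\setminus M$ and each conflict $\{p,q\}$ of $M$ with respect to $\mathbf a_M$, the sets $\ext_\Phi(N)$ for all outputs $N$ of \textsc{FlipPath}. Both orders of $s,t$ and both orders of $p,q$ are tried.
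\end{itemize}
By Theorem~\ref{thm:flip}, its cost is $O^*(k^3)$. Call a set of clauses \emph{covered} if it is contained in an entry of the final list $\cL$. We show that every satisfiable set is covered, by adding one clause at a time.

\begin{lemma}\label{lem:forced}
Let $H\subseteq\Phi$ be satisfiable and let $C\in H$. If $H-C$ is covered and $H$ forces a literal $y$ of $C$, then $H$ is covered.
\end{lemma}

\begin{proof}
Take a path from $\bar y$ to $y$ in the implication digraph of $H$. Let $P=(w_0,\dots,w_h)$ be a shortest subpath with complementary ends, say $w_0=\bar z$ and $w_h=z$. Then $w_1,\dots,w_h$ have pairwise different variables.

Let $Z$ be the set of literals reachable from $z$ in this digraph, and let $\bar Z$ be the set of their complements. We have $y\in Z$. Since $H$ forces all literals of $Z$, we also have $Z\cap\bar Z=\emptyset$. Order $Z$ as $z_1=z,z_2,\dots,z_e$ so that each $z_i$ with $i\geq2$ is the head of an arc from an earlier literal. Let $K_i$ be the clause of that arc. Let $H_0$ consist of the clauses of $H$ that contain no literal of $Z\cup\bar Z$, and put
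\[
G_i=H_0\cup\{\text{clauses of }P\}\cup\{K_2,\dots,K_i\}\qquad(1\le i\le e).
\]
The set $G_i\subseteq H$ forces $z_1,\dots,z_i$. We show by induction that it is covered.

For $i=1$, take $M\in\cL$ containing $H-C$. No clause of $G_1$ contains $\bar y$, because $y\in Z$ and a path from $\bar y$ to $y$ neither enters $\bar y$ nor leaves $y$. Making $y$ true in $\mathbf a_M$ therefore gives a model of $G_1$. So $G_1$ is covered, by (F1) if $y$ was already true and by (N1) otherwise.

Now let $i\ge2$, and let $M\in\cL$ contain $G_{i-1}$. Write $K_i=(\bar u\vee t)$, where $t=z_i$ and $u\in\{z_1,\dots,z_{i-1}\}$. Truth values below refer to $\mathbf a_M$, so $z_1,\dots,z_{i-1}$ are true. If $t$ is true, then $K_i\in M$ by (F1), and we are done. Assume that $t$ is false. If its variable does not occur on $P$, then it does not occur in $G_{i-1}$, and flipping it covers $G_i$ by (N1).

In the remaining case we may assume that $t=w_f$ with $0<f<h$, after replacing $P$ by its mirror if necessary. Since $\mathbf a_M$ satisfies the clauses of $P$, there is an index $g$ with $f\le g<h$ such that $w_0,\dots,w_g$ are false and $w_{g+1},\dots,w_h$ are true. Put
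\[
s=\bar u,\qquad p=w_g,\qquad q=\bar w_{g+1},\qquad \alpha=(w_f,\dots,w_g).
\]
Then $K_i=(s\vee t)\notin M$, the pair $\{p,q\}$ is a conflict of $M$, and $\alpha\subseteq Z$ is a path in $D$.

We check that $\alpha$ is admissible. The clauses $K_2,\dots,K_{i-1}$ give a path of true literals from $z$ to $u$. Its mirror $\rho$ is a path in $D$ from $s$ to $\bar z$. It lies in $\bar Z$ and so avoids $\alpha$. Following $\rho$ by $(w_0,\dots,w_f)$ gives a walk in $D$ from $s$ to $t$ that meets $\alpha$ only in $t$. Following $\rho$ by the mirror of $(w_{g+1},\dots,w_h)$ gives a walk in $D$ from $s$ to $q$ inside $\bar Z$. Thus (A1) and (A2) hold.

Let $N$ be the output that Theorem~\ref{thm:flip} gives for $\alpha$. It contains $K_i$, and any clause of $M\setminus N$ contains $\bar w_j$ for some $f\le j\le g$. The vertices of $\alpha$ are false, so they lie in $Z\setminus\{z_1,\dots,z_{i-1}\}$. Hence the only clause of $G_{i-1}$ containing $\bar w_j$ is $(\bar w_j\vee w_{j+1})$. This is an arc inside $\alpha$ if $j<g$, and the conflict $\{p,q\}$ if $j=g$. In both cases it belongs to $N$. So $G_i\subseteq N$, and $G_i$ is covered by (N2).

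Finally, take $M\in\cL$ containing $G_e$. Its model satisfies $H_0$ and all literals of $Z$. If a clause of $H$ contains a literal of $\bar Z$, then its other literal lies in $Z$. Thus every clause of $H\setminus H_0$ contains a literal of $Z$, and $H\subseteq M$ by (F1).
\end{proof}

\begin{lemma}\label{lem:all}
Let $H\subseteq\Phi$ be satisfiable and let $C\in H$. If $H-C$ is covered, then so is $H$.
\end{lemma}

\begin{proof}
Take $M\in\cL$ containing $H-C$. We may assume that $C=(s\vee t)\notin M$, and we use the notation of Section~\ref{sec:basic} for $M$ and $\mathbf a_M$. It suffices to cover $N=\ext_{M+C}(H)$. If $N$ forces $s$ or $t$, this follows from Lemma~\ref{lem:forced}.

Otherwise, $N$ has a model containing $s$ but not $t$, and a model containing $t$ but not $s$. By (F3), both $S=R_N(s)$ and $T=R_N(t)$ are models of $N$, and $t\notin S$. Put
\[
Y=T\setminus S,\qquad F=\Out(Y),\qquad G=(M\setminus F)+C.
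\]
Each arc $(u,w)\in F$ is satisfied by $S$, so it belongs to $N$ by (F1). Hence $w\in T\setminus Y\subseteq S$. Likewise, a conflict of $M$ inside $Y$ would be satisfied by $S$ and belong to $N$, although $T$ violates it. So there is no such conflict. As $t\in Y$, the set $Y$ is a model of $G$.

No arc of $F$ has its tail in $S$. A model of $G$ containing $s$ would therefore contain $S$, and with it the heads of all arcs of $F$. It would satisfy $M+C$, contrary to the maximality of $M$. Hence $G$ forces $t$. Since $G-C\subseteq M$, Lemma~\ref{lem:forced} shows that $G$ is covered. So is its subset $N\setminus F$.

It remains to put back the arcs of $F$. Let $(u,w)\in F$. Since $w\in S$, the arcs of $N\setminus F$ contain a path from $s$ to $w$. A path from $t$ to $u$ along arcs of $N$ cannot meet $S$, because $u\notin S$. It therefore stays inside $Y$ and uses no arc of $F$. As $C\in N\setminus F$, every subset of $N$ that contains $N\setminus F$ and the clause $(\bar u\vee w)$ forces $w$. We can thus add the arcs of $F$ one at a time, applying Lemma~\ref{lem:forced} each time. This shows that $N$ is covered.
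\end{proof}

\begin{theorem}\label{thm:main}
The maximal signatures of a 2-CNF can be generated in incremental polynomial time. For every $k\geq1$, within time $O^*(k^3)$ the algorithm either prints $k$ of them, or prints all of them and stops.
\end{theorem}

\begin{proof}
The empty set is covered. By Lemma~\ref{lem:all} and induction, every satisfiable subset of $\Phi$ is covered. The final list $\cL$ therefore consists of all MSSs of $\Phi$.

Run the algorithm with the bounds $b=1,2,4,\dots$ in turn. Interrupt a run as soon as some list, possibly inside a subroutine, has $b+1$ entries. By (F2), these entries extend to $b+1$ distinct MSSs of $\Phi$. Print those that have not been printed before, and pass to the next bound. If a run is not interrupted, print the remaining entries of $\cL$ and stop. The run with bound $b$ takes time $O^*(b^3)$. Summing up to the first $b\geq k$ proves the theorem.
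\end{proof}

Generating the minimal arc sets that disconnect at least one of several given pairs in a digraph is NP-hard when the number of pairs is unbounded; see~\cite{KBEGM}. For two pairs we obtain the following.

\begin{corollary}
Given a digraph and vertex pairs $(s_1,t_1)$ and $(s_2,t_2)$, the minimal arc sets whose deletion makes $t_i$ unreachable from $s_i$ for at least one $i$ can be generated in incremental polynomial time.
\end{corollary}

\begin{proof}
Take a clause $(\bar u\vee v)$ for each arc $(u,v)$. With a new variable $x$, add $(\bar x\vee s_1)$, $(\bar x\vee\bar t_1)$, $(x\vee s_2)$ and $(x\vee\bar t_2)$. A set of arcs is satisfiable together with these four clauses exactly when it leaves one of the pairs disconnected. So the required arc sets are the complements of the MSSs that contain all four clauses. Deleting any one of the four makes the whole formula satisfiable, so there are at most four other MSSs.
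\end{proof}

\section{Pattern trees}
\label{sec:trees}

A \emph{well-designed pattern tree} consists of a rooted tree $T$, a set $\lambda(\tau)$ of relational atoms for each node $\tau$, and a subset $X$ of its variables, called \emph{free}. For each variable, the nodes in which it occurs must form a connected set. Subtrees of $T$ always contain the root.

Fix a database with domain $\Delta$. A \emph{match} on a subtree $T'$ is a map from the variables of $T'$ to $\Delta$ that turns all atoms of $T'$ into facts of the database. A match is \emph{maximal} if no match on any subtree properly extends it. The \emph{answers} are the restrictions of the maximal matches to $X$. They are partial maps in general.

The \emph{Gaifman graph} joins two variables if they occur in a common atom of $T$. Its treewidth is the \emph{global treewidth} of the pattern tree. The tree has \emph{$c$-semi-bounded interface} if any two distinct nodes share at most $c$ variables.

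\subsection{The support of a random set}

The next lemma is the coordinate-by-coordinate M\"obius inversion of~\cite{KKN}, where it is also applied to CNFs with few signatures. We truncate it lexicographically to make it incremental. Subsets of $[N]=\{1,\dots,N\}$ are ordered lexicographically by their characteristic vectors, so proper supersets are larger.

\begin{lemma}\label{lem:support}
Let $Z$ be a random subset of $[N]$, and put $\pi(S)=\Pr[S\subseteq Z]$. The $k$ largest sets in the support of $Z$, or all of them if there are fewer, can be found with $O(kN)$ evaluations of $\pi$ and $O(k^2N)$ subtractions and comparisons of numbers or sets.
\end{lemma}

\begin{proof}
For $S\subseteq[i]$ let $\mu_i(S)=\Pr[Z\cap[i]=S]$. Then
\begin{equation}\label{eq:mob}
\mu_i(S)=\pi(S)-\sum_{S\subsetneq S'\subseteq[i]}\mu_i(S').
\end{equation}
Let $\Sigma_i$ consist of the $k$ largest sets in the support of $\mu_i$, or all of them if there are fewer. We have $\Sigma_0=\{\emptyset\}$ and want $\Sigma_N$.

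Given $\Sigma_{i-1}$, call the sets $S$ and $S\cup\{i\}$ with $S\in\Sigma_{i-1}$ \emph{candidates}. If a set in the support of $\mu_i$ is larger than some candidate, then its intersection with $[i-1]$ belongs to $\Sigma_{i-1}$, so it is a candidate too. We can therefore evaluate \eqref{eq:mob} for the candidates in decreasing order, summing over candidates only. Those of positive probability are the largest sets in the support of $\mu_i$. Each member of $\Sigma_{i-1}$ gives at least one of them, and they make up the entire support if $|\Sigma_{i-1}|<k$. Hence they include $\Sigma_i$.
\end{proof}

\subsection{A random maximal match}

For a node $\tau$, let $I_\tau$ be the set of variables that it shares with its parent, with $I_\tau=\emptyset$ at the root. Let $U_\tau$ be the set of its other variables. By the connectivity condition, the sets $U_\tau$ partition the variables. For $\iota:I_\tau\to\Delta$, let $e_\tau(\iota)$ be the number of extensions of $\iota$ to $U_\tau$ that satisfy $\lambda(\tau)$.

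Suppose that the root has a match, and consider the following experiment, which starts by visiting the root. When $\tau$ is visited, the variables of $I_\tau$ already have values $\iota$. If $e_\tau(\iota)=0$, we do nothing. Otherwise we \emph{accept} $\tau$, choose one of the $e_\tau(\iota)$ extensions uniformly, and visit the children of $\tau$. The result $h$ is a match on the subtree of accepted nodes.

The possible results are exactly the maximal matches. Indeed, if a match on $T'$ extends $h$, then induction from the root shows that all nodes of $T'$ were accepted. So $h$ is maximal. Conversely, with positive probability the experiment follows a given maximal match on all nodes of its subtree. The result then extends that match and hence equals it.

\begin{lemma}\label{lem:marginal}
Fix $\omega$ and $c$. If the tree has global treewidth at most $\omega$ and $c$-semi-bounded interface, then $\Pr[h\text{ extends }\nu]$ can be computed in polynomial time for every partial map $\nu$ from the variables to $\Delta$. These probabilities have a common denominator of polynomial bit length.
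\end{lemma}

\begin{proof}
We use a standard fact. Consider a product of explicitly tabulated functions, each defined on a clique of a graph of bounded treewidth. The sum of this product over all assignments to the vertices can be computed in polynomial time~\cite{Bod,Dec}.

Let $T_\nu$ be the smallest subtree that contains every node $\tau$ for which $U_\tau$ meets the domain of $\nu$. By the definition of the experiment,
\begin{equation}\label{eq:marginal}
\Pr[h\text{ extends }\nu]=\sum_g\ \prod_{\tau\in T_\nu}\frac1{e_\tau(g|_{I_\tau})},
\end{equation}
where $g$ ranges over the matches on $T_\nu$ that extend $\nu$. Making each $I_\tau$ a clique may destroy the bound on the treewidth, so we first factor the weights.

Join two variables of $U_\tau$ if they occur in a common atom of $\lambda(\tau)$, and call the resulting components the \emph{blocks} of $\tau$. For a block $K$, let $\partial K$ be the set of variables of $I_\tau$ that share an atom of $\lambda(\tau)$ with a variable of $K$. Then $|\partial K|\le c$. For $\iota:\partial K\to\Delta$, let $e_K(\iota)$ count the extensions of $\iota$ to $K$ that satisfy the atoms of $\lambda(\tau)$ meeting $K$. The table of $e_K$ has polynomially many entries, and the standard fact computes each of them. Whenever $g$ satisfies $\lambda(\tau)$, we have
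\[
e_\tau(g|_{I_\tau})=\prod_{K\text{ block of }\tau}e_K(g|_{\partial K}).
\]
So \eqref{eq:marginal} is a sum, over all assignments to the variables of $T_\nu$, of a product of tables. There is a $0/1$ table for each atom of $T_\nu$ and for each value prescribed by $\nu$. There is also a table $1/e_K$ on $\partial K$ for each block $K$ in $T_\nu$, where we read $1/0$ as $0$.

Take a tree decomposition of the Gaifman graph of width at most $\omega$. For every block $K$, add $\partial K$ to each bag that originally meets $K$. The blocks partition the variables, so the new bags have at most $(\omega+1)(c+1)$ elements. Since $K$ is connected in the Gaifman graph, the bags that originally meet $K$ form a connected set. For each $x\in\partial K$, one of these bags originally contains $x$, because $x$ has a neighbour in $K$. Thus the bags containing any given variable still form a connected set. We have obtained a tree decomposition of bounded width in which the variables of each table lie in one bag, and the standard fact applies.

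The product of all nonzero entries of all tables $e_K$ is a common denominator of polynomial bit length.
\end{proof}

\begin{theorem}\label{thm:trees}
Fix $\omega$ and $c$. Given a database and a well-designed pattern tree with global treewidth at most $\omega$ and $c$-semi-bounded interface, the answers can be generated in incremental polynomial time. For every $k\geq1$, within time $O^*(k^2)$ the algorithm either prints $k$ answers, or prints all of them and stops.
\end{theorem}

\begin{proof}
Since the treewidth is bounded, we can test in polynomial time whether the root has a match. If it has none, there are no answers. Otherwise, let $Z\subseteq X\times\Delta$ be the graph of the restriction of $h$ to $X$. The support of $Z$ is the set of answers. If $S\subseteq X\times\Delta$ is the graph of a partial map, Lemma~\ref{lem:marginal} computes $\Pr[S\subseteq Z]$. For every other $S$ this probability is zero.

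Apply Lemma~\ref{lem:support} with $k=1,2,4,\dots$, printing the new sets after each round. Stop when a round returns fewer than $k$ sets. The common denominator keeps all numbers of polynomial length. The experiment itself is never run, so the algorithm is deterministic.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that the maximal signatures of a 2-CNF can be generated in incremental polynomial time. Unless $\mathrm P=\mathrm{NP}$, two is the largest clause length for which this holds. Together with~\cite{CDOV,DJM}, this decides the question for all four nontrivial Schaefer classes: generation is tractable for 2-CNFs and XOR clauses, and intractable for Horn and dual Horn CNFs. We have also shown that pattern trees of bounded global treewidth and semi-bounded interface, the class that motivated~\cite{BBCEKM}, admit an incremental polynomial algorithm.

We do not know whether either problem can be solved with polynomial delay. Both algorithms compute with many earlier solutions at once, and in Section~\ref{sec:path} these solutions are what makes the disjoint paths problem manageable. Another question concerns formulas made of unit clauses, implications, and negative clauses of length at most a constant $d$. Theorem~\ref{thm:main} covers $d=2$. Can their maximal signatures be generated in total polynomial time when $d=3$?

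\end{document}
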